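# The Santa Fe Bar Problem: Sharp Limits on Rational Prediction

Claude

*Autonomous unpublished manuscript*

Keywords: repeated games, learning, rationality, predictivity, Nash equilibrium, Diophantine approximation

## Abstract

Greenwald, Mishra, and Parikh proved that rationality conflicts with accurate prediction in the Santa Fe bar problem. They assumed identical players, a fair coin flipped throughout a band of near-indifference, and a capacity $c$ far from half the population $N$. We keep their model, in which each player responds to a forecast of the unconditional probability of crowding, and prove two sharp theorems for every capacity $1\le c<N$.

First, for arbitrary values $\alpha_n$ of attending and arbitrary tie-breaking, the prediction error, the departure from rationality, and the distance from Nash equilibrium sum to at least $\min_n\alpha_n(1-\alpha_n^{1/c})$ in every round. Identical players can attain this bound.

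Second, suppose identical rational players flip a fair coin only at exact indifference. Outside a set of values of arbitrarily small measure, their least possible prediction error is of order $\min(c,N-c)^{-3/2}$. This gives a sharp quantitative form of a conjecture of the same authors. If the values and the capacity are instead drawn independently and uniformly, the order is $N^{-3/5}$ in probability.

## 1 Introduction

The *Santa Fe bar problem* (SFBP) is due to Arthur [1]. It may be described as follows.

> *Every week, each of $N$ people chooses between a bar of capacity $c$ and an evening at home. The bar is the better choice if at most $c$ people come, and the worse choice otherwise. Nobody may consult anybody else, but past attendance is public.*

Greenwald, Mishra, and Parikh [8] asked whether rational patrons can learn to predict crowding, and whether their play can then approach equilibrium. Their argument is that a shared forecast defeats itself unless it leaves the patrons indifferent. They rule out this last possibility by assumptions on the capacity and on the behavior of nearly indifferent patrons.

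A small example suggests that no such assumptions are needed for the question about equilibrium. Take two patrons and one seat. Going yields $1/2$ if the bar is undercrowded and $-1/2$ otherwise, and staying home yields $0$. In the mixed equilibrium both patrons flip fair coins, so the bar is undercrowded with probability $3/4$. But a patron who is willing to stay home must put this probability at $1/2$ or less. Her forecast is wrong by at least $1/4$, and the pure equilibria are worse still. We find the corresponding constant for every $N$ and $c$.

Away from equilibrium, good forecasts are possible. Patrons with almost identical beliefs may split into three groups: some go, some stay home, and some flip coins. The probability of undercrowding is then a binomial tail. The quality of prediction is thus governed by an arithmetic question: how well can a real number be approximated by binomial tails?

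### 1.1 Overview

The main theorem of [8], Theorem 2.2 there, concerns rational players with a common value $\alpha$, who are indifferent at the belief $p^*=1-\alpha$. It assumes that their forecasts are eventually accurate to within a small $\epsilon$, that they flip a fair coin whenever their beliefs are within $2\epsilon$ of $p^*$, and that

$$c\le \frac N2-\sqrt{\Big(1+\ln\frac1{1-\alpha}\Big)N}\quad\text{or}\quad c\ge \frac N2+\sqrt{\Big(3+3\ln\frac1\alpha\Big)\frac N2}. \tag{1}$$

It concludes that the true probability of undercrowding stays away from $p^*$, from which the authors infer that play does not converge to Nash equilibrium. They show by example that the theorem fails without the band. They conjecture, under some informal side conditions, that prediction nevertheless remains "unlikely" if coins are flipped only at exact indifference.

After recording the right capacity condition for that theorem, we prove the following.

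- **Equilibrium (Theorem 2.2).** We drop the common value, the band, the fair coin, and condition (1). Rational, $\epsilon$-predictive play stays away from every Nash equilibrium if $\epsilon\le\min_n\alpha_n(1-\alpha_n^{1/c})$. For a common value this threshold is exact.
- **Prediction (Theorem 2.3).** Assume a common value and fair coins at exact indifference, and put $m=\min(c,N-c)$. The proportion of values $\alpha$ that admit rational, $\epsilon$-predictive play tends to $0$ if $\epsilon m^{3/2}\to0$, and to $1$ if $\epsilon m^{3/2}\to\infty$. With "unlikely" measured by this proportion, the conjecture holds without side conditions below this scale, and the scale is optimal.
- **Diverse values (Theorem 2.4).** With fair coins and independent, uniformly random values and capacity, the scale is $N^{-3/5}$.

The closest earlier work is [8], together with Greenwald's dissertation [7]. The three-group construction comes from [8, §2.4]. The fact that it gives exact prediction for only finitely many $\alpha$ is implicit there, and we claim no novelty for it. Equilibria of versions of the bar game were computed by Zambrano [16] and Whitehead [15].

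Nachbar [11] and Foster and Young [6] exhibit conflicts between optimization and prediction in other repeated games, using rich sets of possible strategies and uncertainty about payoffs, respectively. Levy [9] shows that rational learning may stay far from exact equilibrium play. Our bounds require neither priors nor private payoffs, and hold in each round. On the positive side, Böhm [2] finds perfect forecasting rules in a class of El Farol models, and Perdomo [12] constructs randomized calibrated forecasts of events that react to the forecast. Calibration is an average requirement, whereas predictivity in [8] concerns each late round.

## 2 Theoretical Implications

This section sets out the model of [8] and then removes the provisos of its main theorem.

### 2.1 Formalization

There are $N$ players, and the capacity is an integer $1\le c\le N-1$. Let $S$ be the attendance, and $S_{-n}$ the attendance of the players other than $n$. Player $n$ has a value $\alpha_n\in(0,1)$. By going she receives $\alpha_n$ if $S\le c$ and $\alpha_n-1$ otherwise. At home she receives $0$.

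Under a profile $q\in[0,1]^N$, the players go independently with probabilities $q_n$. The profile is a *Nash equilibrium* iff for all $n$,

$$q_n>0\Rightarrow\Pr_q[S_{-n}\ge c]\le\alpha_n,\qquad q_n<1\Rightarrow\Pr_q[S_{-n}\ge c]\ge\alpha_n .$$

There are many equilibria, including the pure ones in which exactly $c$ players go. Our results cover all of them.

In round $t$ of the repeated game, a *belief-based learning algorithm* maps the attendance history to a belief $p_n^t\in[0,1]$ that the bar will be undercrowded. The players then use a profile $q^t$, and the true probability of undercrowding is $p_0^t=\Pr_{q^t}[S\le c]$. Player $n$ assesses the payoff of going as $p_n^t-p_n^*$, where $p_n^*=1-\alpha_n$. We omit $t$ when discussing a single round.

As in [8], a player does not condition her belief on her own action. This feature is essential to our results. Players who forecast $S_{-n}$ instead could play a pure equilibrium with no error.

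**Definition 2.1** *SFBP is* uniform *iff all players have the same value $\alpha$. We then write $p^*=1-\alpha$.*

**Definition 2.2** *For $\rho\ge0$, player $n$ is* $\rho$-rational *iff in every round*

$$q_n>0\Rightarrow p_n\ge p_n^*-\rho,\qquad q_n<1\Rightarrow p_n\le p_n^*+\rho .$$

*She is* rational *iff she is $0$-rational.*

**Definition 2.3** *The* error *in round $t$ is $\mathrm{err}^t=\max_n|p_n^t-p_0^t|$. A path of play is* $\epsilon$-predictive *iff $\limsup_t\mathrm{err}^t<\epsilon$.*

We do not assume that beliefs converge. Let $b(I,d)$ be the probability of at most $d$ heads in $I$ fair flips, so that $b(I,d)=0$ for $d<0$ and $b(I,d)=1$ for $d\ge I$. "Measure" means Lebesgue measure, $f\ll g$ means $f=O(g)$, and $\|x\|$ is the distance from $x$ to the nearest integer.

### 2.2 The Band of Indifference

Condition (1) is used in [8] to ensure, through Chernoff bounds, that $|b(N,c)-p^*|>\epsilon$ for small $\epsilon$. Their argument needs only this inequality, which is also necessary apart from the boundary case.

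**Theorem 2.1** *In the uniform SFBP, suppose that player $n$ flips a fair coin whenever $|p_n^t-p^*|<2\epsilon$. If $|b(N,c)-p^*|>\epsilon$, then every $\epsilon$-predictive path has $\liminf_t|p_0^t-p^*|>\epsilon$. If $|b(N,c)-p^*|<\epsilon$, then some rational, $\epsilon$-predictive path violates this conclusion.*

**Proof 2.1** In the first case, choose $\epsilon'>\epsilon$ with $\epsilon'<|b(N,c)-p^*|$ and $\epsilon'+\limsup_t\mathrm{err}^t<2\epsilon$. If $t$ is large and $|p_0^t-p^*|\le\epsilon'$, then all beliefs lie in the band. Hence $p_0^t=b(N,c)$, contrary to the choice of $\epsilon'$. In the second case, give every player the constant belief $p^*$. ∎

### 2.3 Nash Equilibrium

We now allow arbitrary values and arbitrary behavior at indifference. The key is a comparison between the crowding a player meets when she goes and the crowding an outsider sees. Its proof uses the classical log-concavity of sums of Bernoulli variables, which we verify along the way.

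**Lemma 2.1** *Let $X_1,\dots,X_M$ be independent Bernoulli variables with means $q_1\ge\dots\ge q_M>0$, where $M\ge c+1$. Then*

$$\Pr[X_1+\dots+X_M\ge c+1]\le\Pr[X_1+\dots+X_{M-1}\ge c]^{1+1/c}.$$

**Proof 2.2** Let $F_i(k)$ be the probability that at most $k$ of $X_1,\dots,X_i$ are zero. It is positive for $k\ge0$, vanishes for $k<0$, and satisfies

$$F_i(k)=q_iF_{i-1}(k)+(1-q_i)F_{i-1}(k-1).$$

For $k\ge0$ put $R_i(k)=F_i(k-1)/F_i(k)\in[0,1]$. Then $R_i(0)=0$, and $R_0(k)=1$ for $k\ge1$. For $k\ge1$, the recurrence makes $R_i(k)$ a weighted average of $R_{i-1}(k-1)$ and $R_{i-1}(k)$. So if $R_{i-1}$ is nondecreasing in $k$, then

$$R_i(k)\le R_{i-1}(k)\le R_i(k+1)\qquad(k\ge0).$$

By induction, $R_i(k)$ is nondecreasing in $k$ and nonincreasing in $i$.

Let $L=M-c-1$ and

$$\sigma_i=\frac{F_i(L)}{F_{i-1}(L)}=1-(1-q_i)\big(1-R_{i-1}(L)\big).$$

Both factors in the last product are nonnegative and nondecreasing in $i$, so $\sigma_i$ is nonincreasing. Since $F_L(L)=1$,

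$$F_{M-1}(L)=\sigma_{L+1}\cdots\sigma_{L+c}\ge\sigma_M^c .$$

Therefore $F_M(L)=\sigma_MF_{M-1}(L)\le F_{M-1}(L)^{1+1/c}$, which is the claim. ∎

**Lemma 2.2** *In every Nash equilibrium $\bar q$ there is a player $n$ with*

$$\bar q_n\le\alpha_n^{1/c}\qquad\text{and}\qquad\Pr_{\bar q}[S>c]\le\alpha_n^{1+1/c}.$$

**Proof 2.3** If at most $c$ players go with positive probability, then $\Pr[S>c]=0$, and any of the remaining players will do.

Otherwise choose $n$ with the least positive $\bar q_n$. At least $c$ other players each go with probability at least $\bar q_n$, and going is a best reply for $n$. Hence

$$\bar q_n^{\,c}\le\Pr[S_{-n}\ge c]\le\alpha_n .$$

Now apply Lemma 2.1 to the players who go with positive probability. ∎

The distance between two profiles will be the total variation distance between the distributions they induce on $\{0,1\}^N$. Let $\Delta^t$ be the distance from $q^t$ to the set of Nash equilibria, and put

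$$\epsilon^*=\min_n\alpha_n\big(1-\alpha_n^{1/c}\big)>0 .$$

The following is our first main result.

**Theorem 2.2** *(a) In any SFBP, if the players are $\rho$-rational, then in every round*

$$\mathrm{err}^t+\rho+\Delta^t\ge\epsilon^* .$$

*(b) In the uniform SFBP, let $\delta,\rho,\Delta\ge0$ have sum $\epsilon^*$, and suppose that $\Delta=0$ or $\alpha\ge1/2$. Then there is $\rho$-rational play with $\mathrm{err}^t=\delta$ and $\Delta^t=\Delta$ for all $t$.*

**Proof 2.4** (a) Let $\bar q$ be any equilibrium, let $D$ be its distance from $q$, and take $n$ from Lemma 2.2. If $q_n=1$, then $D\ge1-\alpha_n^{1/c}\ge\epsilon^*$. If $q_n<1$, then

$$p_n\le1-\alpha_n+\rho\qquad\text{and}\qquad p_0\ge1-\alpha_n^{1+1/c}-D .$$

Subtracting gives $\mathrm{err}+\rho+D\ge\epsilon^*$. Take the infimum over $\bar q$.

(b) Let $q(u)$ be the profile in which $c+1$ fixed players go with probability $u$ and the rest stay home. Put $x=\alpha^{1/c}$. Under $q(x)$, the probability $\Pr[S_{-n}\ge c]$ equals $\alpha$ for those $c+1$ players and is at least $\alpha$ for the rest. So $q(x)$ is an equilibrium.

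Define $y\in[x,1)$ by $y^{c+1}=x^{c+1}+\Delta$. Let everybody believe $p^*+\rho$, and let the profile be $q(y)$. This is $\rho$-rational. Moreover $p_0=1-y^{c+1}=p^*+\rho+\delta$, so the error is $\delta$. If $\Delta=0$ we are done.

If $\alpha\ge1/2$, then $x\ge c/(c+1)$, because $(1+1/c)^c\ge2$. For $1\le i\le c+1$, the function $u^{c+1-i}(1-u)^i$ is nonincreasing on $[c/(c+1),1]$. So the only outcome that can gain probability in passing from $q(x)$ to $q(y)$ is the one in which all $c+1$ players go, and it gains $\Delta$. Thus $\Delta^t\le\Delta$, and (a) gives equality. ∎

The next statement follows at once.

**Corollary 2.1** *In any SFBP, if play is $\rho$-rational and $\epsilon$-predictive with $\epsilon+\rho\le\epsilon^*$, then $\liminf_t\Delta^t>0$. In the uniform SFBP, there are algorithms and tie-breaking rules under which rational, $\epsilon$-predictive play converges to Nash equilibrium if and only if $\epsilon>\alpha(1-\alpha^{1/c})$.*

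For fixed $\alpha$ and large $c$, the threshold is asymptotic to $\alpha\ln(1/\alpha)/c$. A positive threshold independent of $c$ is therefore impossible when tie-breaking is unrestricted.

### 2.4 Fair Coins

We turn to the setting of the conjecture in [8], and no longer ask that play approach equilibrium.

**Definition 2.4** *A player is* fair *iff she is rational and flips a fair coin when $p_n=p_n^*$. The* least error *$E$ is the infimum of $\mathrm{err}$ over all belief vectors of fair players.*

Fair players can be $\epsilon$-predictive if and only if $\epsilon>E$. Indeed, their error is at least $E$ in every round, and constant beliefs come arbitrarily close to $E$.

If $G$ players go and $I$ players flip coins, then $p_0=b(I,c-G)$. Let $V$ be the set of these numbers, for $G,I\ge0$ with $G+I\le N$. For integers $k\ge1$, define

$$A_k=\{b(I,d):0\le d<I\le k\},$$

$$B_k=\{0,1\}\cup\{b(I,d):0\le d<I,\ \min(d,I-d)\le k\}.$$

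Both families increase with $k$. Recall that $m=\min(c,N-c)$.

**Lemma 2.3** *In the uniform SFBP, $E=\operatorname{dist}(p^*,V)$. Moreover $A_m\subseteq V\subseteq B_m$.*

**Proof 2.5** If $p_0>p^*$, then $p_0>0$, so some player has $q_n<1$ and hence $p_n\le p^*$. If $p_0<p^*$, then some player has $q_n>0$ and hence $p_n\ge p^*$. Thus $\mathrm{err}\ge|p_0-p^*|\ge\operatorname{dist}(p^*,V)$.

Conversely, as in [8], give $G$ players beliefs just above $p^*$, give $I$ players the belief $p^*$, and give the rest beliefs just below $p^*$. The error can be made arbitrarily close to $|b(I,c-G)-p^*|$.

If $0\le d<I\le m$, then $G=c-d$ satisfies $G\ge0$ and $G+I\le N$. This gives the first inclusion. For the second, $d=c-G$ satisfies $d\le c$ and $I-d\le N-c$. ∎

The lower bound on $E$ comes from counting.

**Lemma 2.4** *For $k\ge1$ and $0<\lambda\le1/3$, the set of $p\in(0,1)$ with $\operatorname{dist}(p,B_k)\le\lambda k^{-3/2}$ has measure at most $44\lambda\ln(1/\lambda)$.*

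**Proof 2.6** Put $L=\ln(1/\lambda)\ge1$. Consider a pair $(I,d)$ in the definition of $B_k$ with $b(I,d)\in[\lambda,1-\lambda]$. Let $x=\min(d,I-d)\le k$ and $y=|2d-I|$, so that $I=2x+y$.

Hoeffding's inequality gives $\lambda\le\exp(-y^2/(2I))$. Thus $y^2\le2L(2k+y)$, and so $y\le2L+2\sqrt{Lk}\le4L\sqrt k$. Each $(x,y)$ arises from at most two pairs, so there are at most $20Lk^{3/2}$ pairs. The neighborhoods of radius $\lambda k^{-3/2}$ around the corresponding points have total measure at most $40L\lambda$. The other points of $B_k$ contribute only within $2\lambda$ of $0$ or $1$. ∎

The matching upper bound is harder, because we must show that binomial tails do not cluster at scale $k^{-3/2}$. The normal approximation alone is too coarse for this. We need one more term of the classical lattice expansion [5], and include a derivation. Let $\Phi$ and $\phi$ be the standard normal distribution function and density.

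**Lemma 2.5** *Let $I=2l+1$ be a positive odd integer, let $j$ be an integer, and put $x=2j/\sqrt I$. Then, with an absolute implied constant,*

$$b(I,l+j)=\Phi(x)+\phi(x)\frac{x^3-x}{12I}+O(I^{-2}).$$

**Proof 2.7** Let $W$ be a sum of $I$ independent random signs, so that $b(I,l+j)=\Pr[W<2j]$. For odd integers $w$, the Dirichlet kernel gives

$$\operatorname{sgn}w=\frac1\pi\int_{-\pi/2}^{\pi/2}\frac{\sin wt}{\sin t}\,dt .$$

Put $w=2j-W$, take expectations, and substitute $t=u/\sqrt I$:

$$b(I,l+j)-\frac12=\frac1{2\pi}\int_{|u|\le\pi\sqrt I/2}\frac{\sin xu}{u}\cdot\frac{t\cos^It}{\sin t}\,du .$$

For $|u|\le I^{1/4}$, Taylor's theorem gives

$$\frac{t\cos^It}{\sin t}=e^{-u^2/2}\Big(1+\frac{u^2}{6I}-\frac{u^4}{12I}+O\Big(\frac{u^4+u^8}{I^2}\Big)\Big).$$

On the rest of the range, the left side is at most $\frac\pi2e^{-u^2/2}$. We may therefore integrate the three main terms over $\mathbb R$, with total error $O(I^{-2})$. For $a=-1,1,3$, the integral $\frac1{2\pi}\int u^a\sin(xu)e^{-u^2/2}\,du$ equals $\Phi(x)-\frac12$, $x\phi(x)$, and $(3x-x^3)\phi(x)$, respectively. ∎

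This expansion will lead to the fractional parts of $\theta j^2+\gamma(\theta)$, where

$$\gamma(\theta)=\frac1{6\theta}-\frac7{12}.$$

We treat them by a second moment in $\theta$, in the spirit of Rudnick and Sarnak [13]. The spacing argument at the end is of the kind used in the double large sieve [3]. Two standard tools are needed.

- *Selberg's minorant* [10, Chapter 1]. For each integer $H\ge3$, there is a real trigonometric polynomial of period $1$ and degree less than $H$ that lies below the indicator of $\{\|x\|\le1/H\}$, at $L^1$ distance $1/H$ from it. Multiplying by $H$ gives $T(x)=\sum_{|h|<H}a_he^{2\pi ihx}$ with $a_0=1$, $|a_h|\le3$, and $T(x)\le0$ whenever $\|x\|>1/H$.
- *Van der Corput's estimates* [14, Chapter VIII, §1]. Let $f$ be smooth and real on an interval. Then $|\int e^{2\pi if}|\ll1/\beta$ if $f'$ is monotone and $|f'|\ge\beta$. Also $|\int e^{2\pi if}|\ll\beta^{-1/2}$ if $|f''|\ge\beta$.

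**Lemma 2.6** *Let $J\subset(0,\infty)$ be a compact interval, and let $K\ge9$ and $\sqrt K\le H\le K$ be integers. The set*

$$Z=\{\theta\in J:\ \|\theta j^2+\gamma(\theta)\|>1/H\text{ for all integers }K<j\le2K\}$$

*has measure $O_J(H/K)$.*

**Proof 2.8** Define

$$Y(\theta)=\sum_{K<j\le2K}\big(T(\theta j^2+\gamma(\theta))-1\big).$$

On $Z$ we have $Y\le-K$, so it suffices to prove $\int_JY^2\ll HK$. Expanding the square gives

$$\int_JY^2\le9\sum_{j,j'}\ \sum_{0<|h|,|h'|<H}\Big|\int_Je^{2\pi i(r\theta+s\gamma(\theta))}\,d\theta\Big|,$$

where $r=hj^2-h'j'^2$ and $s=h-h'$.

*Case 1: $s=0$.* There are $O(HK)$ terms with $j=j'$, each of size $O(1)$. There are $O(HK^2)$ terms with $j\ne j'$. Each of these has $|r|\ge K$, and so has size $O(1/K)$. The total is $O(HK)$.

*Case 2: $s\ne0$.* Since $\gamma''=1/(3\theta^3)$ is bounded away from zero on $J$, the integral is $O(|s|^{-1/2})$. If $|r|\ge2|s|\max_J|\gamma'|$, then the derivative of the phase is monotone and has absolute value at least $|r|/2$, so the integral is $O(1/|r|)$. In either event it is

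$$\ll\frac{|s|^{-1/2}}{1+|r/s|}.$$

By symmetry we may assume $|h'|\le|h|$. Put $x=(j/j')^2$ and $y=h'/h$. Then $r=hj'^2(x-y)$ and $|s|\le2|h|$, so $|r/s|\ge K^2|x-y|/2$.

Let $\mu(x)$ be the number of pairs $(j,j')$ that give $x$. Let $\nu(y)$ be the sum of $|h-h'|^{-1/2}$ over the pairs $(h,h')$ that give $y$. The contribution of Case 2 is

$$\ll\sum_{x,y}\frac{\mu(x)\nu(y)}{1+K^2|x-y|}. \tag{2}$$

If $j/j'=u/v$ in lowest terms, then $\mu(x)\le2K/\max(u,v)$. Hence

$$\sum_x\mu(x)^2\ll\sum_{w\le2K}w\,(K/w)^2\ll K^2\ln K .$$

If $y=u/v$ in lowest terms, with $v\ge1$ and $-v\le u<v$, then $(h,h')=g(v,u)$ for an integer $g$ with $0<|g|<H/v$. Summing over $g$ gives $\nu(y)\ll(H/v)^{1/2}(v-u)^{-1/2}$. Hence

$$\sum_y\nu(y)^2\ll\sum_{v<H}\frac Hv\sum_{w=1}^{2v}\frac1w\ll H\ln^2K .$$

Distinct values of $x$ differ by at least $1/(4K^2)$, and distinct values of $y$ by at least $1/H^2\ge1/K^2$. All these values lie in $[-1,4]$. Every row sum and column sum of the matrix $(1+K^2|x-y|)^{-1}$ is therefore $O(\ln K)$. By the Cauchy–Schwarz inequality, (2) is

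$$\ll\ln K\,\Big(\sum_x\mu(x)^2\Big)^{1/2}\Big(\sum_y\nu(y)^2\Big)^{1/2}\ll K\sqrt H\,\ln^{5/2}K .$$

This is $O(HK)$, because $H\ge\sqrt K$. ∎

**Lemma 2.7** *Let $P\subset(0,1)\setminus\{1/2\}$ be a compact interval, and let $k\ge1$. Then $\operatorname{dist}(p,A_k)=O_P(1/k)$ for every $p\in P$. For $1\le\lambda\le k^{1/4}$, the set of $p\in P$ with $\operatorname{dist}(p,A_k)>\lambda k^{-3/2}$ has measure $O_P(1/\lambda)$.*

**Proof 2.9** Since $1-b(I,d)=b(I,I-d-1)$, we may assume $P\subset(1/2,1)$. By enlarging the implied constants, we may also assume that $k$ and $\lambda$ are large in terms of $P$.

Write $p=\Phi(z)$ and $\theta=2/z^2$. The map $p\mapsto\theta$ is a diffeomorphism from $P$ onto a compact interval $J\subset(0,\infty)$.

Let $K=\lfloor\kappa\sqrt k\rfloor$, where $\kappa\in(0,1]$ is a small constant depending on $P$. For $K<j\le2K$, let

$$l=\theta j^2+\gamma(\theta)+\xi$$

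be an integer nearest to $\theta j^2+\gamma(\theta)$, and put

$$I=2l+1=\frac{4j^2}{z^2}+\frac{z^2-1}6+2\xi .$$

For $\kappa$ small and $k$ large, we have $k\ll I\le k$ and $0\le l+j<I$. Thus $b(I,l+j)\in A_k$. Solving the last display for $x=2j/\sqrt I$ gives

$$x=z-\frac{z^3-z}{12I}-\frac{z\xi}I+O(I^{-2}).$$

When this is substituted into Lemma 2.5, the terms in $z^3-z$ cancel:

$$b(I,l+j)=p-\frac{z\phi(z)\,\xi}I+O(I^{-2}).$$

So for some $C\ge1$ depending only on $P$,

$$\operatorname{dist}(p,A_k)\le\frac Ck\min_{K<j\le2K}\|\theta j^2+\gamma(\theta)\|+\frac C{k^2}. \tag{3}$$

This proves the first assertion.

For the second, take $H=\lceil2C\sqrt k/\lambda\rceil$. Then $H\ge k^{1/4}\ge\sqrt K$, and $H\le K$ because $\lambda$ and $k$ are large. By Lemma 2.6, the minimum in (3) is at most $1/H$ outside a set of measure $O(H/K)=O(1/\lambda)$. Outside this set, the right side of (3) is at most $\frac12\lambda k^{-3/2}+Ck^{-2}\le\lambda k^{-3/2}$. ∎

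**Lemma 2.8** *For every $\eta>0$ there is $\Lambda$ with the following property. For each $k\ge1$, all $p\in(0,1)$ outside a set of measure at most $\eta$ satisfy*

$$\Lambda^{-1}k^{-3/2}\le\operatorname{dist}(p,B_k)\le\operatorname{dist}(p,A_k)\le\Lambda k^{-3/2}.$$

**Proof 2.10** The middle inequality holds because $A_k\subseteq B_k$. For large $\Lambda$, the first fails on measure at most $\eta/3$, by Lemma 2.4.

For the last, choose two intervals as in Lemma 2.7 that together omit measure at most $\eta/3$. Choose $\lambda\ge1$ so large that the two exceptional sets in that lemma have total measure at most $\eta/3$ whenever $k\ge\lambda^4$. Take $\Lambda\ge\lambda^6$. This also covers $k<\lambda^4$, since then $\Lambda k^{-3/2}\ge1$. ∎

We can now prove our second main result.

**Theorem 2.3** *In the uniform SFBP with fair players, the least error $E$ has the following properties, where $m=\min(c,N-c)$.*

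*(a) For all $N$, $c$, and $0<\lambda\le1/3$, the set of $\alpha$ with $E\le\lambda m^{-3/2}$ has measure at most $44\lambda\ln(1/\lambda)$.*

*(b) For every $\eta>0$ there is $\Lambda$ such that, for each $N$ and $c$, all $\alpha$ outside a set of measure at most $\eta$ satisfy*

$$\Lambda^{-1}m^{-3/2}\le E\le\Lambda m^{-3/2}.$$

*(c) For almost every $\alpha$, and all $N$ and $c$ with $m$ sufficiently large in terms of $\alpha$,*

$$m^{-3/2}(\ln m)^{-2}\le E\le m^{-3/2}(\ln m)^2 .$$

*(d) For every $\alpha$, $E=O_\alpha(1/m)$.*

**Proof 2.11** By Lemma 2.3, $\operatorname{dist}(p^*,B_m)\le E\le\operatorname{dist}(p^*,A_m)$. Parts (a) and (b) follow from Lemmas 2.4 and 2.8. Part (d) follows from Lemma 2.7 if $\alpha\ne1/2$, and from $1/2\in A_1$ otherwise.

For (c), take $k=2^i$ with $i$ large. Apply Lemma 2.4 with $\lambda=i^{-3/2}$, and Lemma 2.7 with $\lambda=i^{3/2}$. For each fixed $P$, the exceptional measures are summable in $i$. Countably many intervals $P$ cover $(0,1)\setminus\{1/2\}$. By the Borel–Cantelli lemma, almost every $p^*$ satisfies

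$$\operatorname{dist}(p^*,B_{2^i})\ge i^{-3/2}2^{-3i/2},\qquad\operatorname{dist}(p^*,A_{2^i})\le i^{3/2}2^{-3i/2}$$

for all large $i$. If $2^i\le m<2^{i+1}$, then $A_{2^i}\subseteq V\subseteq B_{2^{i+1}}$, and (c) follows. ∎

Since $\epsilon$-predictivity is attainable exactly when $\epsilon>E$, part (b) gives the threshold.

**Corollary 2.2** *Consider the uniform SFBP along any sequence of triples $(N,c,\epsilon)$. The measure of the set of $\alpha$ for which fair players can be $\epsilon$-predictive tends to $0$ if $\epsilon m^{3/2}\to0$, and to $1$ if $\epsilon m^{3/2}\to\infty$.*

### 2.5 Generalizations

The simulations in [8] also include values spread uniformly over the unit interval. Players with different values can all be indifferent only if they disagree. Using $k$ coins then costs about $k/N$ in disagreement, while allowing an approximation error of about $k^{-3/2}$. The next theorem shows that balancing these two costs is optimal.

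**Theorem 2.4** *Let $\alpha_1,\dots,\alpha_N$ be uniform on $(0,1)$ and let $c$ be uniform on $\{1,\dots,N-1\}$, all independently. For every $\eta>0$ there is $\Lambda$ such that, for all large $N$, the least error of fair players satisfies*

$$\Pr\big[\Lambda^{-1}N^{-3/5}\le E\le\Lambda N^{-3/5}\big]\ge1-\eta .$$

**Proof 2.12** Relabel the players so that $p_1^*<\dots<p_N^*$. Put $\tau=p_{c+1}^*$ and $k=\lfloor N^{2/5}\rfloor$. The gap between uniform order statistics $k$ places apart has mean $k/(N+1)$ and variance at most $k/N^2$. By Chebyshev's inequality, with probability $1-o(1)$ we have $k\le c\le N-k-1$ and

$$\frac k{2N}\le|p^*_{c+1\pm k}-\tau|\le\frac{2k}N .$$

We claim that on this event,

$$\min\Big(\operatorname{dist}(\tau,B_k),\frac k{4N}\Big)\le E\le\operatorname{dist}(\tau,A_k)+\frac{2k}N . \tag{4}$$

For the upper bound, choose $0\le d<I\le k$ with $b(I,d)$ nearest to $\tau$. Give each player $n$ with $c-d<n\le c-d+I$ the belief $p_n^*$, and give all others the belief $\tau$. The first $c-d$ players go, the next $I$ flip coins, and the rest stay home. Thus $p_0=b(I,d)$, and all beliefs are within $2k/N$ of $\tau$.

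For the lower bound, take any beliefs. Suppose that $G$ players go and $I$ flip coins, and put $d=c-G$. If $p_0>0$, then one of the first $c+1$ players has $q_n<1$, so some belief is at most $\tau$. If $p_0<1$, then at least $c+1$ players have $q_n>0$, so some belief is at least $\tau$. It follows that $\mathrm{err}\ge|p_0-\tau|$, which suffices when $p_0\in B_k$.

If $p_0\notin B_k$, then $0<p_0<1$ and $d>k$. One of the first $c+1-k$ players then has $q_n<1$, and her belief is at most $p^*_{c+1-k}$. Another belief is at least $\tau$. Hence $2\,\mathrm{err}\ge k/(2N)$, which proves (4).

The densities of the $N$ order statistics sum to $N$, so $\tau$ has density at most $N/(N-1)\le2$. Apply Lemma 2.8, with $\eta/4$ in place of $\eta$, to both sides of (4). Since $k^{-3/2}$ and $k/N$ are both asymptotic to $N^{-3/5}$, the theorem follows. ∎

## 3 Practical Implications

The lower bounds above apply to every belief-based algorithm, whatever its computing power. The constructions that match them assign different roles to different players. This section shows that in the uniform game the agents can find their roles themselves.

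### 3.1 Learning Algorithms

Suppose that the agents know $N$, $c$, and $\alpha$, and remember their own past actions. This memory goes beyond the anonymous histories of [8]. It does not affect the lower bounds, which hold for every belief vector. We use the splitting method familiar from multiple-access channels [4].

To select $g$ agents from a pool of known size, repeat the following step. Members of the pool believe $p^*$ and flip fair coins. All others believe $0$ and stay home. Let $s$ be the attendance.

- If $s\le g$, those who came are selected and leave the pool, and $g$ is replaced by $g-s$.
- If $s>g$, those who stayed home leave the pool unselected.

Stop when $g=0$, or when $g$ equals the size of the pool. In the latter case, select the whole pool.

**Theorem 3.1** *In the uniform SFBP, suppose that the agents know $N,c,\alpha$ and remember their own actions. There is a single algorithm, common to all agents, under which fair agents have $\mathrm{err}^t\to E$ almost surely. For every integer $T\ge1$, their roles are fixed within $2T$ rounds with probability at least $1-N^22^{-T}$.*

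**Proof 3.1** The step keeps $g$ between $0$ and the size of the pool. Every agent can compute both numbers, as well as her own status. The selection has stopped once the pool has at most one member. Two agents remain together in the pool only if their coins agree. Hence a selection lasts more than $T$ rounds with probability at most $\binom N22^{-T}$.

By Lemma 2.3, we can fix $G$ and $I$ with $|b(I,c-G)-p^*|=E$. Select $G$ agents, and then $I$ of the remaining ones. From then on, the first group believes $p^*+\alpha/t$, the second believes $p^*$, and the rest believe $p^*-p^*/t$. Then $p_0^t=b(I,c-G)$, and all beliefs tend to $p^*$. ∎

The same procedure can select the $c+1$ agents of Theorem 2.2(b). If ties are afterwards broken as in that proof, the agents play an exact equilibrium with the optimal error $\epsilon^*$.

### 3.2 One-bar Problem

Take Arthur's parameters $N=100$ and $c=60$, with $\alpha=1/2$. Condition (1) requires $c\le36$ or $c\ge66$, so the theorem of [8] does not cover this instance. By Corollary 2.1, rational and $\epsilon$-predictive play can converge to equilibrium exactly when

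$$\epsilon>\tfrac12\big(1-2^{-1/60}\big)\approx0.00574 .$$

On the other hand, $E=0$ here: let sixty agents go, let one flip a coin, and let the rest stay home. All forecasts can then converge to the truth. Yet the agent with the coin overcrowds the bar whenever she goes, and would be better off at home.

## 4 Conclusion

In the belief model of [8], rationality and sufficiently accurate prediction exclude convergence to Nash equilibrium for all values, all capacities $1\le c<N$, and all tie-breaking rules. In the uniform game, the critical accuracy is exactly $\alpha(1-\alpha^{1/c})$. If equilibrium is not required and ties are broken by fair coins, the best accuracy is typically of order $\min(c,N-c)^{-3/2}$ in the uniform game. It is of order $N^{-3/5}$ for uniformly random values and capacity.

The upper bounds for the last two rates use the symmetry of the fair coin. We leave open whether they hold for a coin of every fixed bias.
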